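# Benefits of V2V communication from following vehicles: a cube-root law for the minimum time headway under static linear control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant factor, the minimum time headway at which a vehicle platoon can be robustly string stable. Each vehicle has an uncertain first-order actuation lag of at most $\tau_0$ and senses its predecessor on board. It also receives the motion of $r$ predecessors and $m$ followers with a known latency $\ell>0$. The minimum is taken over all static linear constant time headway laws without ego acceleration feedback, with arbitrary real gains shared by all but a bounded number of end vehicles. String stability means that each vehicle's own loop is stable and that disturbance amplification is bounded independently of the platoon length. The minimum is of order $\min\{\tau_0/r,\ (\tau_0\ell^2)^{1/3}/\min(r,m)\}$ for $\ell\le\tau_0$, and of order $\min\{\tau_0,\ \ell/r\}$ for $\ell\ge\tau_0$. Thus predecessor information leaves a floor set by the lag, and information from one follower removes it. For $\ell\le\tau_0$, an explicit nearest-neighbor law with gains of order $\ell^{-2}$ achieves the headway $2(\tau_0\ell^2)^{1/3}$, even with non-identical lags, provided the last vehicle keeps the headway $4\tau_0$.

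## I. Introduction

Vehicle-to-vehicle (V2V) communication allows automated vehicles to follow one another more closely than Adaptive Cruise Control (ACC) does. Under a constant time headway policy (CTHP), this benefit is measured by the smallest time headway $h_w$ that is compatible with string stability. Two imperfections limit it: the parasitic actuation lag, known only to be at most $\tau_0$, and the communication latency $\ell$.

The classical ACC law requires $h_w\ge2\tau_0$. Darbha, Konduri and Pagilla [2] showed that Cooperative ACC (CACC) can approach $\tau_0$, and that its version with $r$ predecessors (CACC+) can approach $2\tau_0/(r+1)$. They asked how much further the headway can be reduced. Ma, Pagilla and Darbha [1] included latency. For $\ell\le\tau_0$, the best values allowed by their conditions are $\tau_0+\ell$ and $2(\tau_0+\ell)/(r+1)$. Related conditions were obtained for laws with ego acceleration feedback in [3]–[5], and for a pure actuation delay in [6]. These results concern predecessor information and particular patterns of gains. In [1], even a perfect network leaves a headway proportional to $\tau_0$.

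A V2V broadcast also reaches the vehicles ahead of the sender. Looking backward is known to enlarge the stability region of car-following models [7]. Asymmetric bidirectional coupling improves stability margins [8], and can attenuate disturbances that enter at the head of a constant-spacing string [9]. Sufficient stability conditions for CTHP platoons with predecessors, followers and delays appear in [10]. In the converse direction, Middleton and Braslavsky [11] proved string instability for limited communication range and sufficiently small headway, under assumed bounds on the loop dynamics. To our knowledge, no earlier work determines how the minimum headway depends jointly on the lag, the latency and the two communication ranges.

This paper addresses that question for the controller structure of [1], extended to $m\ge0$ followers and to arbitrary real gains. The latency is known, and string stability means amplification bounded independently of the platoon length. The contributions are as follows.

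- For $\ell\le\tau_0$, an explicit law using one predecessor and one follower is string stable at the headway $2(\tau_0\ell^2)^{1/3}$, with only the last vehicle keeping $4\tau_0$. This headway tends to zero with the latency, while the gains grow like $\ell^{-2}$.
- For all $\tau_0,\ell>0$, $r\ge1$ and $m\ge0$, the minimum headway of the class is determined up to an absolute factor. The lower bound assumes no bound on the gains. It shows that the cube-root law is optimal, and that no law of the class without follower information goes below the order $\tau_0/r$.

Section II gives the model and definitions. Section III contains the main results and their proofs. Section IV evaluates the design on the example of [1], and Section V concludes.

## II. Preliminaries

Vehicle $0$ is the leader. The followers $i=1,\dots,N$ obey
$$\dot x_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i+a_i=u_i+w_i, \tag{1}$$
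where $u_i$ is the control input, $w_i$ is a disturbance, and $\tau\in(0,\tau_0]$ is uncertain. If vehicle $i$ is assigned the headway $h_i$ and the standstill distance $d$, its spacing error is $\delta_i=x_i-x_{i-1}+d+h_iv_i$. Transfer functions refer to deviations from uniform motion. We write $\mathbb C_+=\{\operatorname{Re}s>0\}$.

**Definition 2.1 ($(r,m)$-law).** Let $r\ge1$, $m\ge0$ and $\ell>0$. Consider the control input
$$\begin{aligned}u_i(t)={}&\text{const}-\kappa x_i(t)-\gamma v_i(t)+\alpha x_{i-1}(t)+\beta v_{i-1}(t)\\&+\sum_{-m\le q\le r,\ q\ne0}\big[k_{a,q}a_{i-q}+k_{v,q}v_{i-q}+k_{p,q}x_{i-q}\big](t-\ell),\end{aligned} \tag{2}$$
whose real gains may depend on $\tau_0,\ell,r,m$. Its characteristic function is
$$p_\tau(s,z)=D_\tau(s)-zR(s)-e^{-\ell s}\mathcal N(s,z), \tag{3}$$
where
$$D_\tau=\tau s^3+s^2+\gamma s+\kappa,\qquad R=\beta s+\alpha,\qquad \mathcal N=\sum_q(k_{a,q}s^2+k_{v,q}s+k_{p,q})z^q.$$
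We call (2) an $(r,m)$-law with time headway $h_w>0$ if
$$p_\tau(0,1)=0,\qquad \partial_zp_\tau(0,1)\ne0,\qquad h_w=-\frac{\partial_sp_\tau(0,1)}{\partial_zp_\tau(0,1)}. \tag{4}$$

Condition (4) says that the law uses only relative positions, and that the equilibrium gap of an evenly spaced platoon at speed $v$ is $d+h_wv$. The CACC and CACC+ laws of [1] are $(1,0)$- and $(r,0)$-laws. For the latter, the delayed positions make the equilibrium headway (4) exceed the nominal one by $2(r-1)\ell/(r(r+1))$.

Vehicles near the two ends lack some neighbors and need other laws.

**Definition 2.2 (robust string stability).** An $(r,m)$-law is robustly string stable if there is an integer $n_0$ with the following property. In every sufficiently long platoon, the first and last $n_0$ followers can be given linear laws so that, when all other followers use (2), these two conditions hold for each $\tau\in(0,\tau_0]$:

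(i) $D_\tau$ is Hurwitz;

(ii) the transfer functions from $x_0$ and from each $w_k$ to each $x_i$ have $H_\infty$ norms bounded independently of $i$, $k$ and $N$.

Condition (i) is the internal stability condition of [1]. Condition (ii) follows from the criterion $\sum_q\|H_q\|_\infty\le1$ imposed there on the error propagation transfer functions, and it remains meaningful when information flows both ways.

## III. Main Results

We first give the design for one predecessor and one follower. We then treat arbitrary ranges and gains.

### A. One Predecessor and One Follower

From the delayed broadcast of vehicle $k$, form the position estimate
$$\hat x_k(t)=x_k(t-\ell)+\ell v_k(t-\ell)+\tfrac{\ell^2}{6}a_k(t-\ell). \tag{5}$$
Given $T\ge\tau_0$ and $0<h\le4T$, set
$$k_f=\frac{8T}{h^3}+\frac2{h^2},\qquad k_b=\frac{8T}{h^3}-\frac2{h^2}\ge0,\qquad \kappa=k_f-k_b=\frac4{h^2}. \tag{6}$$
The control inputs are
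$$\begin{aligned}u_i&=-k_f(x_i-\tilde x_{i-1}+d+h_iv_i)-k_b(\hat x_{i+1}-x_i+d+h_{i+1}v_i),\qquad i<N,\\u_N&=-\kappa\,(x_N-\tilde x_{N-1}+d+h_Nv_N).\end{aligned} \tag{7}$$
The predecessor's position $\tilde x_{i-1}$ is either sensed or communicated. We assume one of the following:

- (C1) $\tilde x_{i-1}=x_{i-1}$ and $k_b\ell^2\le1$;
- (C2) $\tilde x_{i-1}=\hat x_{i-1}$ and $(k_f+k_b)\ell^2\le1$.

In particular, with $T=\tau_0$ the inequality in (C1) holds whenever
$$2(\tau_0\ell^2)^{1/3}\le h\le4\tau_0.$$

**Theorem 3.1.** *Assume (C1) or (C2). Let $h\le h_i\le8T$ for all $i$, and let $h_N\ge4T$. There is a constant $C$, depending only on $h$ and $T$, such that the following hold under (7) for every $N\ge1$ and all individual lags $\tau_1,\dots,\tau_N\in(0,\tau_0]$:*

*(a) The platoon is exponentially stable, and the transfer functions from $x_0$ and from each $w_k$ to each $x_i$ have $H_\infty$ norm at most $C$.*

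*(b) If the platoon starts in uniform motion and all $w_k=0$, then $\|\delta_i\|_2+\|\delta_i\|_\infty\le C\|a_0\|_2$ for all $i$.*

*Proof.* In this proof, constants depend only on $h$ and $T$. Capital letters $X_i,W_i,A_i,\Delta_i$ denote the Laplace transforms of $x_i,w_i,a_i,\delta_i$.

Let $E(s)=e^{-\ell s}(1+\ell s+\ell^2s^2/6)$. Put $F=1$ under (C1) and $F=E$ under (C2). After multiplying the last equation by $k_f/\kappa\ge1$, the closed loop is
$$\begin{aligned}D_iX_i-k_fFX_{i-1}+k_bEX_{i+1}&=W_i,\qquad i<N,\\ \tfrac{k_f}{\kappa}D_NX_N-k_fFX_{N-1}&=\tfrac{k_f}{\kappa}W_N.\end{aligned} \tag{8}$$
Here $D_i=\tau_is^3+s^2+\gamma_is+\kappa$, with $\gamma_i=k_fh_i+k_bh_{i+1}$ for $i<N$ and $\gamma_N=\kappa h_N$. Writing $\Sigma=k_f+k_b$, we have $\gamma_i\ge h\Sigma=4T\kappa$ for all $i$. Hence each $D_i$ is Hurwitz.

(a) *Step 1: the estimation error.* We use an inequality of Prawitz [12]:
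$$|e^{j\theta}-1-j\theta+\theta^2/6|\le\theta^2/3.$$
To verify it for $\theta\ge0$, subtract the square of the left side from the square of the right side. The difference vanishes at $0$ and has derivative
$$\frac\theta3\int_0^\theta(2t+t\cos t-3\sin t)\,dt.$$
The integrand is nonnegative, because $t-3\sin t/(2+\cos t)$ has derivative $(1-\cos t)^2/(2+\cos t)^2$.

Thus $|1-E(j\omega)|\le\ell^2\omega^2/3$, and either (C1) or (C2) gives
$$k_f|1-F(j\omega)|+k_b|1-E(j\omega)|\le\omega^2/3. \tag{9}$$

*Step 2: a multiplier common to all vehicles.* Fix $s=j\omega$ with $\omega\ge0$, and define
$$y=\frac{\omega^2}{\kappa},\qquad \xi=1-y,\qquad \eta=2\sqrt y\,\max\{1-y/4,\,0\},\qquad \varrho=\sqrt{\xi^2+\eta^2}.$$
Then $\operatorname{Re}D_i=\kappa\xi$ and $\operatorname{Im}D_i\ge2\Sigma\sqrt y\,(1-y/4)$. Moreover $\varrho\ge1+0.35y$. For $y\ge4$ this holds because $\varrho=y-1$. For $y\le4$ it follows from
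$$\varrho^2-(1+0.35y)^2=y\,(1.3-1.1225y+0.25y^2),$$
where the quadratic has negative discriminant. Since $\Sigma\ge\kappa$, the number $\mu=\varrho^{-1}(\xi/\kappa-j\eta/\Sigma)$ satisfies
$$\operatorname{Re}(\mu D_i)\ge\varrho,\qquad |\mu|\le1/\kappa,\qquad |\mu k_f-\bar\mu k_b|=1. \tag{10}$$

*Step 3: a weighted energy estimate.* Move the term $k_fFX_0$ in (8) to the right side, and let $J$ be the sum of the moduli of the right sides. Let $n$ maximize $|X_i|$ over $1\le i\le N$.

Choose weights $\vartheta_i\in[0,1]$, multiply equation $i$ by $\vartheta_i\mu\bar X_i$, sum, and take real parts. By (10),
$$\varrho\sum_{i=1}^N\vartheta_i|X_i|^2-\sum_{i<N}c_i|X_i||X_{i+1}|\le\frac{J|X_n|}{\kappa},\qquad c_i=\big|\vartheta_{i+1}k_f\mu F-\vartheta_ik_b\overline{\mu E}\big|. \tag{11}$$
If $\vartheta_{i+1}=\vartheta_i$, then (9) and (10) give $c_i\le\vartheta_i(1+y/3)$. With all weights equal to one, (11) therefore yields
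$$y|X_n|\le60J/\kappa.$$

For low frequencies, take $\vartheta_i=1$ for $i\le n$ and $\vartheta_i=k_b/k_f$ for $i>n$. The left side of (11) is at least
$$\tfrac12\vartheta_N|X_N|^2+\sum_{i<N}\Big[\tfrac\varrho2\big(\vartheta_i|X_i|^2+\vartheta_{i+1}|X_{i+1}|^2\big)-c_i|X_i||X_{i+1}|\Big].$$
Every bracket with $i\ne n$ is nonnegative. If $n=N$, the first term is $|X_n|^2/2$.

If $n<N$, then $c_n=k_b|\mu F-\overline{\mu E}|$. Since $\mu\to1/\kappa$ as $\omega\to0$, (9) provides an $\omega_1>0$, depending only on $h$ and $T$, such that $c_n\le\frac12\sqrt{k_b/k_f}$ for $\omega\le\omega_1$. The $n$-th bracket is then at least $|X_n|^2/4$.

In both cases $|X_n|\le4J/\kappa$ for $\omega\le\omega_1$. Together the two estimates give $|X_n|\le CJ/(1+\omega^2)$. Since $k_f|F|\le k_f+\omega^2/3$, we obtain
$$\max_i|X_i(j\omega)|\le C\Big(|X_0(j\omega)|+\sum_k|W_k(j\omega)|\Big). \tag{12}$$

*Step 4: stability.* Multiply the off-diagonal entries of (8) by $\lambda\in[0,1]$. This multiplies each $c_i$ by $\lambda$, so by Step 3 the matrix is nonsingular on the imaginary axis for every $\lambda$. For large $|s|$ in the closed right half-plane it is diagonally dominant.

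The number of zeros of its determinant in $\mathbb C_+$ is therefore independent of $\lambda$, and it is zero at $\lambda=0$. The system is of retarded type, so it is exponentially stable. Now (12) gives the $H_\infty$ bounds.

(b) We have $\Delta_i=(1+h_is)X_i-X_{i-1}$, and (12) gives $|A_i|\le C|A_0|$ on the imaginary axis. For $s=j\omega$ with $|\omega|\le1$, (8) and (9) imply
$$k_f\Delta_i+k_b(1-h_{i+1}s)\Delta_{i+1}=O(|A_0|)\quad(i<N),\qquad \kappa\Delta_N=O(|A_0|).$$
Below a fixed positive frequency we have $k_b|1-h_{i+1}s|\le k_f-\kappa/2$, and hence $\max_i|\Delta_i|\le C|A_0|$. Above that frequency, the definition of $\Delta_i$ gives $|\Delta_i|\le C|A_0|/|\omega|$. Thus
$$|\Delta_i(j\omega)|\le\frac{C|A_0(j\omega)|}{1+|\omega|}. \tag{13}$$
Parseval's identity gives the $L_2$ bound. Fourier inversion and the Cauchy–Schwarz inequality give the peak bound. ∎

**Remark 3.1.** The rear gain in (7) has the opposite sign to that of spring-like bidirectional control. A vehicle mainly regulates the *sum* of its front and rear gaps. By (6), a headway $h$ costs a position gain of order $\tau_0/h^3$. The estimation error then acts as an acceleration gain of order $\tau_0\ell^2/h^3$, which (9) keeps bounded, much as [1] requires $k_a<1$. This is the origin of the cube root.

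**Remark 3.2.** Inequality (9) is used one link at a time, so each link may have its own known latency in $[0,\ell]$. A time-varying latency bounded by $\ell$ can be made constant by buffering time-stamped messages. Frequency-wise convexity arguments for heterogeneous strings, of the kind used in Step 2, appear in [13].

### B. Arbitrary Ranges and Gains

Define
$$h_\star=\begin{cases}\min\left\{\dfrac{\tau_0}{r},\ \dfrac{(\tau_0\ell^2)^{1/3}}{\min(r,m)}\right\},&\ell\le\tau_0,\\[3mm]\min\left\{\tau_0,\ \dfrac{\ell}{r}\right\},&\ell\ge\tau_0,\end{cases} \tag{14}$$
where the cube-root term is omitted if $m=0$.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ such that the following hold for all $\tau_0,\ell>0$, $r\ge1$ and $m\ge0$:*

*(a) Every robustly string stable $(r,m)$-law has $h_w\ge c_0h_\star$.*

*(b) There is a robustly string stable $(r,m)$-law with $h_w\le4h_\star$. In its platoons, all but at most two gaps have the headway $h_w$. Starting from uniform motion with $w_k=0$, the spacing errors satisfy $\|\delta_i\|_2+\|\delta_i\|_\infty\le C\|a_0\|_2$, with $C$ independent of $i$, $N$ and $\tau$.*

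*Proof.* (a) Let $\omega_0=\sqrt{\gamma/\tau_0}$. Condition (i) gives $\gamma>0$ and $0<\kappa<\omega_0^2$. All named constants $K,C,C_1,C_2$ in this part are absolute.

*Step 1: a zero-free region.* We claim that
$$p_\tau(s,z)\ne0\qquad\text{for } s\in\mathbb C_+,\ |z|=1,\ \tau\in(0,\tau_0]. \tag{15}$$

Fix $\tau$, and consider the transfer functions from $w_k$ to $x_{k+n}$ with $k=\lfloor N/2\rfloor$. By (ii) and Montel's theorem, they converge along a subsequence of $N$ to analytic functions $G_n$, $n\in\mathbb Z$, with a common bound $\bar G$ on $\mathbb C_+$. Write $p_\tau=\sum_qp_q(s)z^q$. Then $\sum_qp_qG_{n-q}$ equals $1$ for $n=0$ and $0$ otherwise.

For $\operatorname{Re}s$ at least some $\sigma_0>0$, we have $\sum_{q\ne0}|p_q|\le|p_0|/2$. Iterating the recurrence there gives $|G_n|\le\bar G\,2^{-|n|/(r+m)}$. By the three-lines theorem, $G_n(s)$ decays exponentially in $|n|$ at every $s\in\mathbb C_+$. Hence $p_\tau(s,z)\sum_nG_n(s)z^n=1$ for $|z|=1$, which proves (15).

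*Step 2: robustness bounds the gains.* We claim that there is a $K\ge1$ with the following property. With $\Omega=\max\{\omega_0,K/\ell\}$, for all $|z|=1$,
$$\text{the coefficients of } s^k \text{ in } R \text{ and in } \mathcal N(\cdot,z) \text{ have modulus at most } K\Omega^{2-k}. \tag{16}$$

Suppose not. For each $K=1,2,\dots$ take a counterexample, and rescale time so that $\Omega=1$. Then $\ell\ge K$, $0<\kappa<1$ and $\gamma\le\tau_0$. The largest modulus $S$ of the coefficients in (16), over $|z|=1$, exceeds $K$. Every lag $\tau=\gamma\lambda$ with $\lambda\in(0,1]$ is admissible, and
$$p_{\gamma\lambda}=\gamma(\lambda s^3+s)+\Gamma,\qquad \Gamma=s^2+\kappa-zR-e^{-\ell s}\mathcal N.$$

Let $z_K$ maximize the largest coefficient modulus of $\mathcal N(\cdot,z)$ on the unit circle. Along a subsequence,
$$R/S\to\hat R,\qquad \mathcal N(\cdot,z_K)/S\to\hat{\mathcal N},\qquad \gamma/S\to g\in[0,\infty].$$
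At least one of the polynomials $\hat R,\hat{\mathcal N}$ is nonzero. We show that both vanish.

*Case (1): $g<\infty$.* For fixed $z$, the function $p_{\gamma\lambda}/S$ tends to $g(\lambda s^3+s)-z\hat R$ locally uniformly on $\mathbb C_+$.

Suppose $g=0$. For $z=\pm1$, $p_{\gamma\lambda}$ is real on $s>0$, and it is positive there by (15). Thus $\mp\hat R\ge0$ on $s>0$, and $\hat R=0$.

Suppose $g>0$. By Hurwitz's theorem the limit has no zero in $\mathbb C_+$ for any $|z|=1$. Since $\mathbb C_+$ is connected, $|\hat R|<g|\lambda s^3+s|$ throughout $\mathbb C_+$. Thus $\hat R(j/\sqrt\lambda)=0$ for every $\lambda$, and again $\hat R=0$.

Now fix $z=z_K$, put $Q=D_{\gamma\lambda}-z_KR$, and write $f^*(s)=\overline{f(-\bar s)}$. The meromorphic function
$$\frac{e^{-\ell s}Q^*-\mathcal N^*}{Q-e^{-\ell s}\mathcal N}$$
has modulus one on the imaginary axis and no poles in $\mathbb C_+$. It is bounded at infinity in the closed right half-plane. Its modulus is therefore at most one on $\mathbb C_+$. In the limit, this gives $|\hat{\mathcal N}^*(s)|\le g|\lambda s^3+s|$. Letting $s\to j/\sqrt\lambda$ for every $\lambda$ shows that $\hat{\mathcal N}=0$.

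*Case (2): $g=\infty$.* Consider the rectangle $0\le\operatorname{Re}s\le1$, $2\le\operatorname{Im}s\le3$. There, $p_{\gamma\lambda}(s,z)=0$ exactly when $\lambda$ equals
$$\Lambda(s)=-s^{-2}-\Gamma/(\gamma s^3).$$
We have $\Lambda\to-s^{-2}$ uniformly in $s$ and in $|z|=1$. For large $K$, therefore, $\operatorname{Re}\Lambda\in(0,1)$ on the rectangle and $\operatorname{Im}\Lambda>0$ on its right edge.

By (15), $\operatorname{Im}\Lambda$ cannot vanish where $\operatorname{Re}s>0$. Hence $\operatorname{Im}\Lambda(j\omega)=-\operatorname{Re}\Gamma/(\gamma\omega^3)\ge0$, which gives
$$\operatorname{Re}\big[zR(j\omega)+e^{-j\ell\omega}\mathcal N(j\omega,z)\big]\ge-9,\qquad 2\le\omega\le3,\ |z|=1.$$
Moving $\omega$ by at most $2\pi/\ell$ gives the exponential any desired phase, and changes $R$ and $\mathcal N$ by $O(S/\ell)$. Thus, uniformly in $\omega$ and $z$,
$$\operatorname{Re}[zR(j\omega)]-|\mathcal N(j\omega,z)|\ge-o(S).$$
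Choosing $z$ with $zR=-|R|$ gives $\hat R=0$. Then $z=z_K$ gives $\hat{\mathcal N}=0$. This proves (16).

*Step 3: a second zero-free region.* From now on $\tau=\tau_0$. We write $D$ and $p$ for $D_{\tau_0}$ and $p_{\tau_0}$, use subscripts $s,z$ for derivatives, and put $\sigma=\operatorname{Re}s$. Note that
$$D=\tau_0s(s^2+\omega_0^2)+s^2+\kappa.$$
Each of the points $0,\pm j\omega_0$ is at distance at least $\sigma$ from $s$. At least two are at distance at least $\max\{\omega_0/2,|s|-\omega_0\}\ge(|s|+\omega_0)/5$. Also $|s^2+\kappa|\le(|s|+\omega_0)^2$. For $\sigma\ge50/\tau_0$ it follows that $|D|\ge\tau_0\sigma(|s|+\omega_0)^2/50$, and so
$$\frac{(|s|+\Omega)^2}{|D(s)|}\le\frac{100}{\tau_0\sigma}+\frac{100K^2}{\tau_0\ell^2\sigma^3}.$$
The last term can be dropped if $\Omega=\omega_0$.

Set $M=(\tau_0\ell^2)^{-1/3}$ if $\ell<\tau_0$ and $\Omega=K/\ell$. Set $M=1/\tau_0$ otherwise. Then, for a suitable $C_1$,
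$$K(|s|+\Omega)^2\le|D(s)|/12\qquad\text{for }\sigma\ge C_1M. \tag{17}$$
By (16), both $|R|$ and $|\mathcal N|$ are at most $K(|s|+\Omega)^2$ for $|z|=1$. The maximum principle in $z$ now gives
$$|p-D|\le\frac{|z|+e^{-\ell\sigma}\max\{|z|^r,|z|^{-m}\}}{12}\,|D|\qquad\text{for }\sigma\ge C_1M. \tag{18}$$

*Step 4: interpolation between the two regions.* Let $\rho\ne0$ be real and let $\sigma_1>0$. Suppose $p\ne0$ for $\sigma\ge\sigma_1$ and $|z|=e^\rho$. We claim that every zero of $p$ with $|z|$ between $1$ and $e^\rho$ satisfies
$$\operatorname{Re}s\le\frac{\sigma_1}{\rho}\log|z|. \tag{19}$$

The zeros with $\operatorname{Re}s\ge0$ and $z$ in the closed annulus form a compact set. On that set, $\phi=\operatorname{Re}s-(\sigma_1/\rho)\log|z|$ is nonpositive over both boundary circles. Suppose $\phi$ has a positive maximum at $(s_0,z_0)$.

Near that point, the zero set contains a Puiseux branch $(s(\zeta),z_0+\zeta^k)$ with $s(\zeta)$ analytic. Along the branch $\phi$ is harmonic in $\zeta$, hence constant. The values of $z$ at which the maximum is attained then form a nonempty open and compact subset of $\mathbb C$. This is impossible, so (19) holds.

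By (4), $p$ has a branch of zeros $s=(z-1)/h_w+O((z-1)^2)$. For $\rho>0$, letting $z\downarrow1$ in (19) gives $1/h_w\le\sigma_1/\rho$. By (18) we may take $(\rho,\sigma_1)=(1/r,\,C_1M)$ or $(1,\,C_1M+r/\ell)$. Therefore
$$\frac1{h_w}\le C_1rM,\qquad \frac1{h_w}\le C_1M+\frac r\ell. \tag{20}$$

The second bound proves (a) for $\ell\ge\tau_0$. For $\ell<\tau_0$, the first proves it if $m\ge r$ or $\Omega=\omega_0$. The remaining case is
$$\ell<\tau_0,\qquad m<r,\qquad \Omega=K/\ell,\qquad M=(\tau_0\ell^2)^{-1/3}\le1/\ell.$$
In that case we must show that $1/h_w\le C(r/\tau_0+mM)$.

*Step 5: a positive real function.* Put $L=2C_1Mm$. We claim that
$$\operatorname{Re}\Psi(s)\ge-C_2r\ \text{ on }\mathbb C_+,\qquad\text{where}\quad \Psi(s)=\frac{Lp_s(s,1)-p_z(s,1)}{p(s,1)}. \tag{21}$$

Fix $s\in\mathbb C_+$ and let $f(\zeta)=p(s+L\zeta,e^{-\zeta})$, so that $\Psi(s)=f'(0)/f(0)$. By (15), $f$ has no imaginary zeros. Moreover $\log|f(j\theta)|=O(\log(2+|\theta|))$, since $f(j\theta)$ is periodic if $L=0$ and grows cubically if $L>0$. Let $U$ be the Poisson integral of $\log|f(j\theta)|$ in $\operatorname{Re}\zeta>0$.

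In that half-plane, $e^{-m\zeta}f(\zeta)$ and $e^{-(r+\ell L)\zeta}f^*(\zeta)$ are analytic and $O(|1+\zeta|^3)$. Their log-moduli are therefore at most $U$. That is, the functions
$$U_1=U+m\operatorname{Re}\zeta-\log|f|,\qquad U_2=U+(r+\ell L)\operatorname{Re}\zeta-\log|f^*|$$
are nonnegative. For real $\zeta\downarrow0$,
$$U_2-U_1=\big(r+\ell L-m+2\operatorname{Re}\Psi(s)\big)\zeta+o(\zeta).$$
Since $\ell L\le2C_1m$ and $m<r$, claim (21) follows once we show that $U_1(\zeta)\le Cm\zeta$ for small $\zeta>0$.

If $m=0$, then $p(s,\cdot)$ is a polynomial. By (15), its number of zeros in the unit disc is constant over $s\in\mathbb C_+$, and this number is zero for large $s$. Hence $\log|f|$ is bounded and harmonic, and $U_1=0$.

If $m\ge1$, apply (19) with $(\rho,\sigma_1)=(-1/m,\,C_1M)$. It shows that $f$ has no zeros in the strip $0\le\operatorname{Re}\zeta\le1/m$. In this strip $U_1$ is harmonic and nonnegative, and it vanishes on the imaginary axis. With $\zeta_*=1/(2m)$, the boundary Harnack inequality gives
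$$U_1(\zeta)\le Cm\zeta\,U_1(\zeta_*),\qquad 0<\zeta\le\zeta_*.$$

It remains to bound $U_1(\zeta_*)$. Put $s_*=s+C_1M$. By (18), $|f(\zeta_*)|\ge|D(s_*)|/2$. For $s'=s+jL\theta$ we have $|s'-s_*|\le C_1M(1+2m|\theta|)$, while $s_*$ is at distance at least $C_1M$ from $0$ and from every zero of $D$. Using (16) and (17),
$$|f(j\theta)|\le|D(s')|+2K(|s'|+\Omega)^2\le2(2+2m|\theta|)^3|D(s_*)|.$$
Consequently
$$U_1(\zeta_*)\le\frac12+\frac1\pi\int_{\mathbb R}\frac{\log\big(4(2+|t|)^3\big)}{1+t^2}\,dt,$$
which is an absolute constant. This proves (21).

The positive real function $\Psi+C_2r$ has a pole at $0$ with residue $L+1/h_w$. Removing an imaginary-axis pole preserves positive realness. Since $\operatorname{Re}(L/s)\ge0$, we obtain, at $z=1$,
$$\operatorname{Re}\Big[\frac{p_z}{p}+\frac1{h_ws}\Big]\le C_2r+L\Big|\frac{p_s}{p}\Big|,\qquad s\in\mathbb C_+. \tag{22}$$

*Step 6: evaluation near the resonance.* Define $b$ by
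$$p(s,z)=\tau_0s^3+b(s,z)s^2+p_s(0,z)s+p(0,z).$$
On $\mathbb C_+$ we have $|e^{-\ell s}-1|\le\ell|s|$ and $|e^{-\ell s}-1+\ell s|\le\ell^2|s|^2/2$. Since $\Omega=K/\ell$, (16) gives $|b|\le B:=4K^3$ for $s\in\mathbb C_+$ and $|z|=1$. At $z=1$, Bernstein's inequality gives $|b_z|\le rB$, and Cauchy's estimate gives $|b_s|\le B/\sigma$.

At $z=1$, (4) allows us to write
$$p=sP,\qquad P=\tau_0s^2+bs+\nu_1,\qquad p_z=b_zs^2+\nu_2s-\nu_1/h_w,$$
with real constants $\nu_1\ne0$ and $\nu_2$. Since $p(s,1)>0$ for real $s>0$, we have $\nu_1>0$. Then
$$\frac{p_z}{p}+\frac1{h_ws}=\frac{(\tau_0s+b)/h_w+b_zs+\nu_2}{P}. \tag{23}$$

Take $s=\sigma+j\omega$ with $\sigma=4B/\tau_0$. The real part of $P$ is positive at $\omega=\sigma/2$ and tends to $-\infty$ as $\omega\to\infty$. Choose $\omega\ge\sigma/2$ at which $P=jY$ with $Y$ real. There $|s|\le3\omega$ and $B\le\tau_0\omega/2$, so
$$\tau_0\sigma\omega\le Y\le3\tau_0\sigma\omega,\qquad \operatorname{Im}(\tau_0s+b)\ge\frac{\tau_0\omega}2,\qquad |P'|\le8\tau_0\omega.$$

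The term $\nu_2/P$ is imaginary. Hence the real part of (23) is at least $1/(6\sigma h_w)-r$. Also $|p_s/p|=|1/s+P'/P|\le9/\sigma$. Substitution in (22) gives
$$\frac1{h_w}\le6\sigma(C_2+1)r+54L\le C\Big(\frac r{\tau_0}+mM\Big).$$
This completes the proof of (a).

(b) Theorem 3.1 with $T=\tau_0$, $h=4\tau_0$ and (C1) has $k_b=0$. It gives an ACC law with headway $4\tau_0$.

For the other terms of (14), fix an integer $n\ge1$ and parameters $T,h$ satisfying (C2). Let $N\ge2n$. Assign the headway $g_i=h/n$ to each gap, except that $g_1=g_{N-n+1}=4T$. Split the platoon into the $n$ chains $0,k,k+n,k+2n,\dots$ with $1\le k\le n$.

The predecessor of $i$ in its chain is $\pi(i)=\max\{i-n,0\}$. Apply (7) in each chain, with standstill distances $(i-\pi(i))d$ and headways $h_i=g_{\pi(i)+1}+\dots+g_i$. These satisfy the hypotheses of Theorem 3.1. All vehicles with $n<i\le N-2n$ use the same $(n,n)$-law, with headway $h/n$, and it is robustly string stable. If $h=4T$, it is an $(n,0)$-law.

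Two choices complete the bound $h_w\le4h_\star$:

- Take $n=r$, $T=\max\{\tau_0,\ell\}$ and $h=4T$. Then $(k_f+k_b)\ell^2\le1/4$ and $h_w=4T/r$.
- If $\ell\le\tau_0$ and $m\ge1$, take $n=\min(r,m)$, $T=\tau_0$ and $h=(16\tau_0\ell^2)^{1/3}$. Then $(k_f+k_b)\ell^2=1$ and $h_w<4(\tau_0\ell^2)^{1/3}/n$.

It remains to bound the spacing errors between physically adjacent vehicles. Let $H_i$ be the transfer function from $x_{\pi(i)}$ to $x_i$. Applying (13) to the chain led by $\pi(i)$ gives $H_i=1-h_is+O(s^2)$, uniformly for small imaginary $s$.

The vehicles have a common lag, so for $i>n$ the function $H_i$ depends only on $\lfloor(N-i)/n\rfloor$. When $X_i/X_0$ and $X_{i-1}/X_0$ are written as products along their chains, all but at most four factors therefore cancel in the quotient. Hence $X_i/X_{i-1}=1-g_is+O(s^2)$ uniformly. Together with (12), this gives (13) for $(1+g_is)X_i-X_{i-1}$, and the stated bounds follow as before. ∎

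**Remark 3.3.** Theorem 3.2 separates the benefits of the different sources of information within the class (2). Up to absolute factors:

- Predecessor information alone gives $\tau_0/r$ for every $0<\ell\le\tau_0$. The headways of [1] thus have the best possible order for their topology in this range.
- Follower information improves on this when $\ell/\tau_0$ is small compared with $(\min(r,m)/r)^{3/2}$.
- Using more followers than predecessors brings no further gain.
- For $\ell\ge r\tau_0$, no topology improves on the order of the ACC headway.

**Remark 3.4.** Tuning the uncertain lag to the resonance $\tau\omega^2=\gamma$, which underlies Step 2 of the lower bound, is the device used in [1] to prove $k_a<1$. Step 4 is in the spirit of Whitham's condition that a kinematic wave, here of speed $1/h_w$ vehicles per second, cannot outrun the signals that carry it [14]. For $m=0$, inequality (21) is a form of the classical Laguerre inequality for polynomials without zeros in the disc.

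**Remark 3.5.** The lower bound concerns the class (2). Feedback of the ego acceleration changes the effective lag [2], [15], and is excluded here, as it is in [1]. Dynamic controllers are also excluded. The constant $c_0$ comes from a compactness argument and is not computed. The designs bound amplification uniformly in $N$, but the bound depends on $h$ and $T$, and the errors need not decrease from each vehicle to the next.

## IV. Numerical Example

The values in this section are evaluations of the formulas above, not simulation results. We use $\tau_0=0.5$ s, as in [1].

For $\ell=0.1$ s, choose $T=\tau_0$ and $h=1/3$ s. Then (6) gives $k_f=126$, $k_b=90$ and $\kappa=36$, in s$^{-2}$. Since $k_b\ell^2=0.9$, condition (C1) holds. Every gap has the headway $1/3$ s except the last, which has $2$ s. For $N=12$ the headways sum to $5.67$ s, against $9$ s for the CACC design of [1] with $h_w=0.75$ s.

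The table compares the infima of the headways permitted by the conditions of [1] with the headway $2(\tau_0\ell^2)^{1/3}$ of Theorem 3.1.

| $\ell$ (ms) | CACC [1] (s) | CACC+, $r=3$ [1] (s) | Theorem 3.1 (s) | $k_f$ (s$^{-2}$) |
|---|---|---|---|---|
| 100 | 0.600 | 0.300 | 0.342 | 117 |
| 50 | 0.550 | 0.275 | 0.215 | 443 |
| 20 | 0.520 | 0.260 | 0.117 | 2646 |
| 10 | 0.510 | 0.255 | 0.074 | 10368 |

A tenfold reduction in latency shortens the predecessor-based headways by 15%, and the headway of Theorem 3.1 by 78%. The last column shows the cost. At such gains, position noise, saturation and actuator dead time will matter, and none of them is present in the model (1).

## V. Conclusion

For static linear CTHP laws without ego acceleration feedback, with an uncertain first-order lag and a known positive latency, we have determined the minimum time headway up to an absolute factor for all forward and backward communication ranges. The floor of order $\tau_0/r$ is a consequence of using predecessor information only. With one follower's broadcast, and one longer gap at the tail, the minimum headway falls like $(\tau_0\ell^2)^{1/3}$ as the latency decreases. For fixed ranges, no choice of gains makes it fall faster.

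Open questions include the sharp constant, the corresponding law when the latency cannot be measured, and the effect of noise and actuator dead time on the usable gains.
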